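\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\title{Stabilization of Linear Mean-field Systems without Feedback of the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard stabilizing controller for a linear continuous-time mean-field system feeds back both the state and its expectation. This paper asks when the expectation can be dropped, so that one linear controller, which measures only the state, gives mean square stability for every square integrable initial state. The systems considered have constant coefficients and one Brownian motion, are stabilizable in the usual sense, and have a nonzero input matrix $B+\bar B$ in the equation of the mean. It is shown that a stabilizing time-varying gain exists if and only if the trace of the mean dynamics on its controllable subspace is smaller than a variationally defined capacity. The gain can then be taken periodic.

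When the input matrix $D$ of the diffusion does not have rank one, the capacity is finite if and only if $B+\bar B=-\lambda B+\beta D$ for some $\lambda>0$ and some real $\beta$. With $n$ states and $m$ inputs, the expectation can be dropped for generic coefficients if and only if $(n,m)$ is not one of $(1,1)$, $(1,2)$, $(2,1)$, $(3,1)$. Finally, a periodic controller with one scalar internal state always suffices, whereas for $m\le n$ there is a nonempty open set of stabilizable systems for which no linear time-invariant controller of any finite order works without the expectation.
\end{abstract}

\section{Introduction}
This paper is concerned with the information that is needed to stabilize a linear continuous-time mean-field system. The dynamics of such a system involve the expectations of the state and of the control. They describe one agent in a large population whose members interact through their averages.

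The linear quadratic (LQ) control of these systems was studied in \cite{yong} for the finite horizon and in \cite{hly} for the infinite horizon. Qi and Zhang \cite{qz} related mean square stabilizability to a coupled algebraic Riccati equation (ARE) under exact detectability or exact observability. Recently, Sun, Yuan and Zuo \cite{syz} proved that open-loop and closed-loop stabilizability coincide, described the constant stabilizers, and gave spectral criteria. In \cite{hly,qz,syz} the stabilizing controller has the form
\begin{equation}\label{std}
u_t=Kx_t+\bar KEx_t .
\end{equation}

The two terms in \eqref{std} are of different kinds. The state $x_t$ can be measured by the agent. The expectation $Ex_t$ has to be computed from the initial distribution or collected from the whole population. Computing it off line also leaves errors in the population average without their intended correction, and the decentralized laws of \cite{wzz} need an additional Hurwitz condition for this reason. It is therefore natural to ask which stabilizable systems can be stabilized without the second term of \eqref{std}. To our knowledge, this question has not been studied.

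As for other symmetric interconnections \cite{lunze}, the question is one of simultaneous stabilization: the same gain must serve the mean and the deviation from the mean. For noise-free plants, it is known that periodic controllers with memory are more powerful for this purpose than time-invariant ones \cite{kpt,ky}. Time-varying memoryless gains for a single plant are the subject of Brockett's stabilization problem \cite{brockett99,ma}. The new feature here is that one of the two plants has control-dependent noise. A gain of size $k$, applied for the sake of the mean, injects noise of intensity $k^2$ into the deviation, so high gain is not freely available.

The results are obtained for stabilizable systems with constant coefficients, one Brownian motion and $B+\bar B\neq0$. Firstly, a controller $u_t=K_tx_t$ is shown to exist if and only if $\tau<\kappa$. Here $\tau$ is the trace of $A+\bar A$ on the controllable subspace of the mean, and the capacity $\kappa$ is a supremum over gains that does not involve $\bar A$. Secondly, the capacity is evaluated. If $\rank D\ne1$, it is infinite exactly when no relation $B+\bar B=-\lambda B+\beta D$ with $\lambda>0$ holds. Together with two estimates that cover rank one, this determines the dimensions in which the mean is generically unnecessary. Finally, linear dynamic controllers are considered. A periodic controller of order one always works, while for $m\le n$ time-invariant controllers of all finite orders fail on an open set.

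Two limitations should be noted. For $\rank D=1$ and $n\ge2$ the criterion $\tau<\kappa$ remains exact, but our algebraic tests do not decide the finiteness of $\kappa$ in every case. When $\kappa$ is finite, its value is computed only under additional conditions.

Section II treats memoryless controllers and Section III treats dynamic controllers. Section IV contains two examples and Section V the conclusions. The proofs are collected in the Appendices.

\textbf{Notations}: A prime denotes transposition, $\R^n$ is Euclidean space with standard basis $e_1,\dots,e_n$, and $I$ is an identity matrix. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius and $M^\dag$ for the Moore--Penrose inverse. $SO(r)$ is the group of rotations of $\R^r$. The letter $c$ stands for positive constants that may change from line to line.

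\section{Stabilization by Memoryless Feedback}

\subsection{Problem Formulation}
As in \cite{qz}, the system is
\begin{equation}\label{sys}
\begin{aligned}
dx_t={}&(Ax_t+\bar AEx_t+Bu_t+\bar BEu_t)dt\\
&+(Cx_t+\bar CEx_t+Du_t+\bar DEu_t)dW_t,
\end{aligned}
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^m$, the coefficients are constant real matrices and $W_t$ is a scalar standard Brownian motion. The initial state $x_0$ is an arbitrary square integrable random vector independent of $W$. Put
\[
\hat A=A+\bar A,\ \ \hat B=B+\bar B,\ \ \hat C=C+\bar C,\ \ \hat D=D+\bar D.
\]
For a deterministic gain $K_t$, write $A_K=A+BK_t$, $C_K=C+DK_t$, $\hat A_K=\hat A+\hat BK_t$ and $\hat C_K=\hat C+\hat DK_t$. The deviation $x_t-Ex_t$ and the mean $Ex_t$ have the fundamental matrices
\begin{align}
d\Phi_t&=A_K\Phi_tdt+C_K\Phi_tdW_t, &\Phi_0&=I,\label{Phi}\\
d\Psi_t&=\hat A_K\Psi_tdt, &\Psi_0&=I.\label{Psi}
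\end{align}

\begin{assumption}\label{a1}
The pair $(\hat A,\hat B)$ is stabilizable, and there is a constant gain $K_s$ for which $E|\Phi_t|^2$ decays exponentially.
\end{assumption}

\begin{assumption}\label{a2}
$\hat B\neq0$.
\end{assumption}

\begin{remark}
Assumption \ref{a1} says exactly that some controller \eqref{std} stabilizes \eqref{sys} for all random initial states; see \cite[Proposition 3.5 and Theorem 4.4]{syz}. Assumption \ref{a2} removes a trivial case: if $\hat B=0$, then $\hat A$ is Hurwitz and $u_t=K_sx_t$ is already stabilizing.
\end{remark}

\begin{definition}\label{d1}
System \eqref{sys} is called mean-free stabilizable if there is a deterministic, measurable and locally bounded gain $K_t$, $t\ge0$, such that $u_t=K_tx_t$ gives $E|x_t|^2\to0$ for every initial state $x_0$.
\end{definition}

\begin{problem}\label{p1}
Under Assumptions \ref{a1} and \ref{a2}, determine when system \eqref{sys} is mean-free stabilizable.
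\end{problem}

\subsection{Solution to Problem \ref{p1}}
A \emph{segment} is a bounded measurable gain $K$ on a finite interval $[0,T]$, of length $T=T(K)>0$. For a segment, set $\Psi(K)=\Psi_T$ and
\begin{equation}\label{gh}
g(K)=\|E(\Phi_T'\Phi_T)\|,\quad h(K)=-\int_0^T\tr(\hat BK_t)\,dt .
\end{equation}
When segments are applied one after another, $T$ and $h$ add and the matrices $\Psi$ multiply. Since $W$ has independent increments, $g$ is submultiplicative.

The \emph{$N$-agent system} consists of $N$ copies $(x^i,u^i)$ of \eqref{sys}, driven by independent Brownian motions, in which $Ex_t$ and $Eu_t$ are replaced by the averages over the agents. Its initial states are square integrable and independent of the Brownian motions.

\begin{lemma}\label{l1}
System \eqref{sys} is mean-free stabilizable if and only if there is a segment $K$ with
\begin{equation}\label{seg}
g(K)<1,\qquad \rho(\Psi(K))<1.
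\end{equation}
In this case there are $c,\alpha>0$ such that the periodic extension of $K$ gives $E|x_t|^2\le ce^{-\alpha t}E|x_0|^2$. Moreover, for all sufficiently large $N$, the controls $u^i_t=K_tx^i_t$ give $\sum_iE|x^i_t|^2\le ce^{-\alpha t}\sum_iE|x^i_0|^2$ in the $N$-agent system.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{definition}\label{d2}
Let $\mathcal V$ be the controllable subspace of $(\hat A,\hat B)$. The mean trace $\tau$ and the capacity $\kappa\in(-\infty,+\infty]$ are
\begin{equation}\label{kappa}
\tau=\tr(\hat A|_{\mathcal V}),\qquad
\kappa=\sup\Big\{\frac{h(K)}{T(K)}:\ g(K)<1\Big\}.
\end{equation}
\end{definition}

Thus $\kappa$ is the best average rate at which feedback can contract volume in the equation of the mean while keeping the deviation stable. It depends only on $A,B,C,D$ and $\hat B$. The set in \eqref{kappa} is nonempty by Assumption \ref{a1}.

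\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, system \eqref{sys} is mean-free stabilizable if and only if
\begin{equation}\label{crit}
\tau<\kappa .
\end{equation}
In this case the gain can be chosen periodic, with the exponential estimates of Lemma \ref{l1}.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{remark}
Theorem \ref{t1} is related to earlier results as follows.
\begin{itemize}
\item The necessity is a volume argument, as in data-rate theorems \cite{ne}. There only the unstable modes count. In \eqref{crit}, stable controllable modes of the mean offset the unstable ones.
\item The sufficiency uses rotations to equalize growth rates, so that only the trace matters. This idea is known from vibrational control \cite{meerkov} and stabilization by noise \cite{acw}. A fast rotation would excite the noise in \eqref{Phi}, so we apply a single rotation in each long period.
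\item The rotation is produced by a construction of Brockett \cite{brockett07}, in the corrected form of Abdelgalil and Georgiou \cite{ag}.
\end{itemize}
\end{remark}

\begin{remark}\label{rscalar}
For $n=1$ we have $\log g(K)=\int_0^T(2A_K+C_K^2)dt$. By Jensen's inequality, replacing $K_t$ by its average does not increase $g$, and it preserves $h$. Hence
\begin{equation}\label{scalar}
\kappa=\sup\{-\hat BK:\ 2(A+BK)+(C+DK)^2<0\},
\end{equation}
where $K$ ranges over $\R^m$.
\end{remark}

\subsection{Evaluation of the Capacity}
Two lemmas are given first. One bounds the capacity, and the other shows that it is often infinite.

\begin{lemma}\label{l2}
Let Assumption \ref{a1} hold, and suppose that
\begin{equation}\label{rel3}
\hat B=-\lambda B+\beta D+\gamma CD,\quad
\lambda_*:=\lambda-(n-1)|\gamma|>0,
\end{equation}
where $\gamma=0$ or $\rank D\le1$. Then
\begin{equation}\label{bound}
\begin{aligned}
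\kappa\le{}&-\lambda\tr A+\beta\tr C+\frac{n(\beta+\gamma\tr C)^2}{2\lambda_*}\\
&+\frac\gamma2\big[(\tr C)^2+\tr(C^2)\big].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{lemma}\label{l3}
Let Assumption \ref{a1} hold. If there are $\ell\in\R^n$, $v\in\R^m$ and $K_0\in\R^{m\times n}$ with
\begin{equation}\label{chan}
\begin{gathered}
\ell'Dv=0,\qquad \ell'(C+DK_0)Dv=0,\\
\ell'Bv\ge0,\qquad \ell'\hat Bv>0,
\end{gathered}
\end{equation}
then $\kappa=+\infty$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

The next theorem gives the algebraic answer to Problem \ref{p1}.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that $\rank D\neq1$ or $n=1$. Then $\kappa$ is finite if and only if
\begin{equation}\label{rel}
\hat B=-\lambda B+\beta D\quad\text{for some }\lambda>0,\ \beta\in\R .
\end{equation}
In particular, if \eqref{rel} fails, system \eqref{sys} is mean-free stabilizable. If \eqref{rel} holds, then
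\begin{equation}\label{k0}
\kappa\le-\lambda\tr A+\beta\tr C+\frac{n\beta^2}{2\lambda}.
\end{equation}
Equality holds in \eqref{k0} if there is a $K_0$ such that $C+DK_0=-(\beta/\lambda)I$ and the pair $(A+BK_0,\,B(I-D^\dag D))$ is controllable.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{t2}, we note three consequences.
\begin{itemize}
\item No noise-free input is needed. The matrix $D$ may be injective and $\bar A$ may be arbitrarily large.
\item If $\bar B=0$, then \eqref{rel} holds exactly when $B$ is a multiple of $D$. Thus the noise can obstruct stabilization even though the input acts in the same way on the mean and on the deviation.
\item Condition \eqref{rel} does not involve $A$. Suppose that it fails and that Assumption \ref{a1} still holds with $A+\alpha I$ in place of $A$. Applying the theorem to $e^{\alpha t}x_t$ gives a periodic gain with $E|x_t|^2\le ce^{-2\alpha t}E|x_0|^2$. Hence dropping the mean from \eqref{std} does not lower the supremum of the achievable decay rates.
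\end{itemize}
\end{remark}

\begin{remark}
The restriction on $\rank D$ cannot be removed. Let $m=1$. By Lemma \ref{l3} and Farkas' lemma, $\kappa<\infty$ implies $\hat B=-\lambda B+\beta D+\gamma CD$ with $\lambda\ge0$. By Lemma \ref{l2}, such a relation with $\lambda>(n-1)|\gamma|$ implies $\kappa<\infty$. If $B,D,CD$ are linearly independent and $\gamma\ne0$, this relation is not of the form \eqref{rel}.
\end{remark}

These tests are enough to settle the generic case in every dimension. Systems are identified with their eight coefficient matrices. Let
\[
\mathcal E=\{(1,1),\,(1,2),\,(2,1),\,(3,1)\}.
\]

\begin{theorem}\label{t3}
1) If $(n,m)\notin\mathcal E$, there is a nonzero polynomial in the entries of $B,\bar B,C,D$ such that every system which satisfies Assumption \ref{a1} and lies outside its zero set is mean-free stabilizable.

2) If $(n,m)\in\mathcal E$, there is a nonempty open set of systems which satisfy Assumptions \ref{a1} and \ref{a2} and are not mean-free stabilizable.
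\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\section{Stabilization by Dynamic Feedback}

\subsection{Problem Formulation}
The controllers of Section II use a clock but no memory. To compare the two resources, consider the controller of order $q$
\begin{equation}\label{dyn}
dz_t=(F_tz_t+G_tx_t)dt,\qquad u_t=K_tx_t+H_tz_t,
\end{equation}
with $z_t\in\R^q$ and deterministic, bounded, measurable coefficients. Again no expectation is fed back.

\begin{definition}
Controller \eqref{dyn} stabilizes system \eqref{sys} if $E|x_t|^2+E|z_t|^2\to0$ for every square integrable $(x_0,z_0)$ independent of $W$.
\end{definition}

\begin{problem}\label{p2}
Under Assumption \ref{a1}, find the order that a stabilizing controller \eqref{dyn} needs, and decide whether its coefficients can always be taken constant.
\end{problem}

\subsection{Solution to Problem \ref{p2}}

\begin{theorem}\label{t4}
1) Every system satisfying Assumption \ref{a1} is stabilized, with exponential decay in mean square, by a periodic controller \eqref{dyn} of order $q=1$.

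2) For all $n\ge m\ge1$, there is a nonempty open set of systems which satisfy Assumptions \ref{a1} and \ref{a2} and are not stabilized by any controller \eqref{dyn} with constant coefficients, whatever its order.
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

\begin{remark}
Theorem \ref{t4} compares with the noise-free theory as follows.
\begin{itemize}
\item Part 1) is in the spirit of \cite{kpt,ky}. It allows control-dependent noise and gives the exact order. Under Assumptions \ref{a1} and \ref{a2}, the least order is $0$ if $\tau<\kappa$ and $1$ otherwise.
\item Two generic noise-free plants with more than one input or output have a common time-invariant stabilizer \cite{vv}. Part 2) shows that the corresponding statement for the mean and the deviation is false. Its proof combines a sign argument on the real axis, as in \cite{ybl,vv}, with a bound that the noise imposes on controllers of all orders at once.
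\item If $m\le n$ and $(n,m)\notin\mathcal E$, then by Theorem \ref{t3} almost every system in the open set of part 2) is stabilized by a periodic gain with no memory.
\end{itemize}
\end{remark}

\section{Numerical Examples}
We first take the coefficients of the first example in \cite{qz},
\begin{gather*}
A=0.2,\ B=0.6,\ \bar B=0.2,\\
C=0.1,\ \bar C=0.7,\ D=0.9,\ \bar D=0.3,
\end{gather*}
and leave $\bar A$ free. Assumptions \ref{a1} and \ref{a2} hold for every $\bar A$. The constraint in \eqref{scalar} is $0.81K^2+1.38K+0.41<0$, so
\[
\kappa=0.8\cdot\frac{1.38+\sqrt{0.576}}{1.62}\approx1.0563,\qquad \tau=0.2+\bar A .
\]
For the value $\bar A=0.4$ used in \cite{qz}, the mean is not needed: $u_t=-x_t$ is stabilizing. For $\bar A=1$ we have $\tau>\kappa$, so no gain $K_t$ is stabilizing, and the least order of a controller \eqref{dyn} is one.

Next, let $n=m=2$, $A=-I$, $C=0$, $D=I$, $\hat A=aI$ with $a\ge2$, and
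\[
B=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\hat B=\begin{bmatrix}\varepsilon&-1\\1&-\varepsilon\end{bmatrix},\quad |\varepsilon|<1 .
\]
The matrices $\bar C$ and $\bar D$ are arbitrary. Both assumptions hold, because $K_s=0$ works and $\hat B$ is invertible. If $\varepsilon=0$, then \eqref{rel} holds with $\lambda=1$ and $\beta=0$. Hence $\kappa\le2<2a=\tau$ and the system is not mean-free stabilizable. If $\varepsilon\ne0$, then \eqref{rel} fails, and a stabilizing periodic gain exists for every $a$.

This gain cannot be constant. Write a constant gain as
\[
K=\begin{bmatrix}k_0+k_1&k_2+k_3\\k_2-k_3&k_0-k_1\end{bmatrix}.
\]
Then $\tr(BK)=-2k_3$, and $C_K=K$ has eigenvalues $k_0\pm(k_1^2+k_2^2-k_3^2)^{1/2}$. If $K$ stabilizes \eqref{Phi}, then \eqref{logdet} and \eqref{schur} in Appendix C give
\[
|k_1^2+k_2^2-k_3^2|\le2+2k_3 .
\]
Thus $k_3\ge-1$ and $k_1^2\le(k_3+1)^2+1$, so $|k_1|\le k_3+2$. It follows that $\tr\hat A_K=2a+2k_3+2\varepsilon k_1\ge2a-4\ge0$, and $\hat A_K$ is not Hurwitz.

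\section{Conclusions}
For stabilizable systems \eqref{sys} with $\hat B\ne0$, stabilization by a linear memoryless feedback of the state alone has been reduced to the inequality $\tau<\kappa$. If $\rank D\ne1$, this inequality can fail only under the linear relation \eqref{rel}. It holds for generic coefficients except in four pairs of dimensions. One scalar state in a periodic controller removes every obstruction, while for $m\le n$ time-invariant linear controllers of arbitrary finite order can fail on an open set. The gains constructed here may be large and may have long periods, and no claim is made about their LQ cost. A complete test for the finiteness of $\kappa$ when $\rank D=1$ and $n\ge2$ remains open.

\section*{Appendix A: Proof of Lemma \ref{l1}}
\begin{proof}
``Necessity'': Let $K_t$ be as in Definition \ref{d1}. If $x_0=\pm e_i$ with equal probabilities, then $Ex_t=0$ and $x_t=\Phi_tx_0$, so $E|\Phi_te_i|^2\to0$. If $x_0=e_i$, then $|\Psi_te_i|^2=|Ex_t|^2\to0$. Hence the restriction of $K$ to a long interval satisfies \eqref{seg}.

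``Sufficiency'': Extend $K$ periodically. Let $X_t$ be the covariance of $x_t$ and $M_t=Ex_t(Ex_t)'$. By It\^o's formula, the following equations hold with $\theta=0$:
\begin{equation}\label{mom}
\begin{aligned}
\dot X&=A_KX+XA_K'+(1-\theta)\Lambda,\\
\dot M&=\hat A_KM+M\hat A_K'+\theta\Lambda,\\
\Lambda&=C_KXC_K'+\hat C_KM\hat C_K' .
\end{aligned}
\end{equation}
For $\theta=0$ the period map of \eqref{mom} is block triangular, with diagonal blocks $X\mapsto E(\Phi_TX\Phi_T')$ and $M\mapsto\Psi_TM\Psi_T'$. The first block preserves the positive semi-definite cone and multiplies traces on it by at most $g(K)$. Since this cone spans the symmetric matrices, the block has spectral radius at most $g(K)$. The second block has spectral radius at most $\rho(\Psi(K))^2$. By \eqref{seg}, some power of the period map is a contraction. As $E|x_t|^2=\tr(X_t+M_t)$, the first estimate follows.

In the $N$-agent system, let $\bar x$ be the average state and $y^i=x^i-\bar x$. The diffusion coefficient of agent $i$ is $\sigma^i=C_Ky^i+\hat C_K\bar x$, and
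\begin{align*}
d\bar x&=\hat A_K\bar x\,dt+\tfrac1N\textstyle\sum_j\sigma^jdW^j,\\
dy^i&=A_Ky^idt+\sigma^idW^i-\tfrac1N\textstyle\sum_j\sigma^jdW^j .
\end{align*}
Since $\sum_iy^i=0$, the matrices $X=\frac1N\sum_iE[y^i(y^i)']$ and $M=E(\bar x\bar x')$ satisfy \eqref{mom} with $\theta=1/N$. Also $\tr(X+M)=\frac1N\sum_iE|x^i|^2$. The period map is continuous in $\theta$, so the same power is a contraction uniformly for small $\theta$. This gives the second estimate.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{t1}}
\begin{proof}
The subspace $\mathcal V$ is $\hat A$-invariant and contains the range of $\hat B$. It is therefore invariant under every $\hat A_K$, and $\tr(\hat BK_t|_{\mathcal V})=\tr(\hat BK_t)$. Liouville's formula gives
\begin{equation}\label{liou}
\det\big(\Psi(K)|_{\mathcal V}\big)=e^{\tau T(K)-h(K)} .
\end{equation}
On $\R^n/\mathcal V$, the matrix $\hat A_K$ induces the same map as $\hat A$, which is Hurwitz by Assumption \ref{a1}. Hence $\rho(\Psi(K))<1$ if and only if $\rho(\Psi(K)|_{\mathcal V})<1$. By Assumption \ref{a2}, $r=\dim\mathcal V\ge1$. We identify $\mathcal V$ with $\R^r$ by an orthonormal basis.

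``Necessity'': For a segment satisfying \eqref{seg}, the determinant \eqref{liou} is less than one. Thus $\tau<h(K)/T(K)\le\kappa$.

``Sufficiency'': Firstly, we show that there is a constant $c_0$ such that every $O\in SO(r)$ is realized by a segment $K^O$ with
\begin{equation}\label{rot}
\Psi(K^O)|_{\mathcal V}=O,\qquad g(K^O)\le c_0 .
\end{equation}
We repeat the construction of \cite{brockett07,ag} in order to obtain the uniform bound. Let $(\hat A_c,\hat B_c)$ be the controllable pair on $\mathcal V$. Gains on $\mathcal V$ are extended by zero on $\mathcal V^\perp$. Choose $K_c$ so that $L=\hat A_c+\hat B_cK_c$ has distinct eigenvalues in $2\pi i\mathbb Z$. Then $e^L=I$. Put
\[
\Gamma_t=\int_0^te^{-Ls}\hat B_c\hat B_c'e^{-L's}ds,
\]
so that $\Gamma_1>0$. Fix $\delta>0$ with $\delta\|\Gamma_t\Gamma_1^{-1}\|\le\frac12$ on $[0,1]$. For $\|G-I\|\le\delta$, define
\begin{align*}
P_t&=e^{Lt}\big[I+\Gamma_t\Gamma_1^{-1}(G-I)\big],\\
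K_t&=K_c+\hat B_c'e^{-L't}\Gamma_1^{-1}(G-I)P_t^{-1}.
\end{align*}
Then $\dot P_t=(\hat A_c+\hat B_cK_t)P_t$, $P_0=I$ and $P_1=G$. These gains are bounded uniformly in $G$, and by Gronwall's inequality so are their values of $g$. Every $O\in SO(r)$ equals $e^\Theta$ with $\Theta$ skew-symmetric and $\|\Theta\|\le\pi$. Fix an integer $\nu\ge\pi/\delta$. Then $G=e^{\Theta/\nu}$ satisfies $\|G-I\|\le\delta$, and $\nu$ repetitions of its segment give \eqref{rot}.

Secondly, suppose that $\tau<\kappa$. There is a segment $K$ with $g(K)<1$ and $\Delta:=e^{\tau T(K)-h(K)}<1$. Choose $j\ge1$ with $c_0g(K)^j<1$. The matrix $\Psi(K)^j|_{\mathcal V}$ has determinant $\Delta^j>0$. It therefore has a singular value decomposition $U\Sigma V'$ with $U,V\in SO(r)$ and $\det\Sigma=\Delta^j$. Define $Z\in SO(r)$ by
\[
Ze_i=e_{i+1}\ \ (i<r),\qquad Ze_r=(-1)^{r-1}e_1,
\]
and put $O=VZU'$. Let $K^*$ consist of $j$ repetitions of $K$ followed by $K^O$. Then $g(K^*)\le c_0g(K)^j<1$ and $\Psi(K^*)|_{\mathcal V}=VZ\Sigma V'$. Since
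\[
(Z\Sigma)^r=(-1)^{r-1}(\det\Sigma)I,
\]
this matrix has spectral radius $\Delta^{j/r}<1$. Thus $K^*$ satisfies \eqref{seg}, and Lemma \ref{l1} applies.
\end{proof}

\section*{Appendix C: Proof of Lemma \ref{l2}}
\begin{proof}
Let $g(K)<1$ and $X_t=E(\Phi_t\Phi_t')$. Since $\Phi_t$ is almost surely invertible, $X_t>0$. Also $X_0=I$ and $\tr X_T\le ng(K)<n$, so $\det X_T<1$ by the inequality of arithmetic and geometric means. From $\dot X=A_KX+XA_K'+C_KXC_K'$ we obtain
\begin{equation}\label{logdet}
\int_0^T\big[2\tr A+2\tr(BK_t)+f_t\big]dt=\log\det X_T<0,
\end{equation}
where $f_t=|X_t^{-1/2}C_KX_t^{1/2}|^2$. Let $s_1,\dots,s_n$ be the eigenvalues of $C_K$ and $\sigma_t=\tr C_K$. Schur's inequality gives
\begin{equation}\label{schur}
f_t\ge\sum_i|s_i|^2\ge\sigma_t^2/n .
\end{equation}

We have $\tr(DK_t)=\sigma_t-\tr C$. If $\rank D\le1$, then $\tr[(DK_t)^2]=[\tr(DK_t)]^2$. Expanding $\tr(C_K^2)$ in this case yields
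\begin{equation}\label{cdk}
\begin{aligned}
2\tr(CDK_t)={}&\tr(C_K^2)-\sigma_t^2+2\sigma_t\tr C\\
&-(\tr C)^2-\tr(C^2),
\end{aligned}
\end{equation}
and $|\tr(C_K^2)-\sigma_t^2|=|\sum_{i\ne j}s_is_j|\le(n-1)f_t$.

By \eqref{rel3}, the integrand of $h(K)$ is
\[
\lambda\tr(BK_t)-\beta(\sigma_t-\tr C)-\gamma\tr(CDK_t).
\]
Using \eqref{logdet}, and \eqref{cdk} if $\gamma\ne0$, we get
\begin{align*}
\frac{h(K)}T\le{}&-\lambda\tr A+\beta\tr C+\frac\gamma2\big[(\tr C)^2+\tr(C^2)\big]\\
&+\frac1T\int_0^T\Big[-\frac{\lambda_*}2f_t-(\beta+\gamma\tr C)\sigma_t\Big]dt .
\end{align*}
By \eqref{schur}, the last integrand is at most $n(\beta+\gamma\tr C)^2/(2\lambda_*)$. This proves \eqref{bound}.
\end{proof}

\section*{Appendix D: Proof of Lemma \ref{l3}}
\begin{proof}
Firstly, we show that $\kappa=+\infty$ whenever there are segments $K^k$ of one fixed length such that, as $k\to\infty$,
\begin{equation}\label{burst}
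\liminf h(K^k)/k>0,\qquad \log\big(1+g(K^k)\big)=o(k).
\end{equation}
Indeed, the constant gain $K_s$ on $[0,t]$ has $g\le ce^{-\alpha t}$ for some $\alpha>0$. Appending it to $K^k$ for a suitable time $o(k)$ gives a segment with $g<1$. This segment has length $o(k)$, and its value of $h$ is $h(K^k)+o(k)$. Hence the ratio in \eqref{kappa} tends to $+\infty$.

Secondly, assume \eqref{chan} and take $K^k=K_0-kv\ell'$ on $[0,1]$, with $k\ge1$. Then $h(K^k)=k\ell'\hat Bv-\tr(\hat BK_0)$, which gives the first part of \eqref{burst}. Put $A_0=A+BK_0$ and $C_0=C+DK_0$. For $\xi_t=\Phi_t\xi_0$, set $y=\ell'\xi$ and $w=\ell'C_0\xi$. The two equalities in \eqref{chan} give
\begin{align*}
d\xi&=(A_0\xi-kBv\,y)dt+(C_0\xi-kDv\,y)dW,\\
dw&=(\ell'C_0A_0\xi-k\ell'C_0Bv\,y)dt+\ell'C_0^2\xi\,dW,\\
dy&=(\ell'A_0\xi-k\ell'Bv\,y)dt+w\,dW .
\end{align*}
Let $\omega=k^{2/3}$ and introduce the Lyapunov function
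\[
V=|\xi|^2+\omega w^2+\omega^2y^2 .
\]
Then $k^2y^2\le\omega V$, $k|w||y|\le V$ and $\omega|y||\xi|\le V$. Since $\ell'Bv\ge0$, the drifts of the three terms of $V$ are bounded above by
\[
c(|\xi|^2+k^2y^2),\ \ c\omega(|\xi|^2+k|w||y|),\ \ \omega^2(c|y||\xi|+w^2),
\]
with $c$ independent of $k$. Each of these is at most $c\omega V$. Gronwall's inequality gives $E|\xi_1|^2\le c\omega^2e^{c\omega}|\xi_0|^2$. Thus $\log(1+g(K^k))=O(k^{2/3})$, and \eqref{burst} holds.
\end{proof}

\section*{Appendix E: Proof of Theorem \ref{t2}}
\begin{proof}
``Sufficiency'': If \eqref{rel} holds, Lemma \ref{l2} with $\gamma=0$ gives \eqref{k0}, so $\kappa$ is finite.

Suppose in addition that $K_0$ is as in the last statement of the theorem, and let $\varepsilon>0$. By pole placement there is a constant gain $K=K_0+(I-D^\dag D)K_1$ for which all eigenvalues of $A_K$ equal $-\beta^2/(2\lambda^2)-\varepsilon$. Since $C_K=-(\beta/\lambda)I$, we have $E|\Phi_t|^2=e^{\beta^2t/\lambda^2}|e^{A_Kt}|^2\to0$. Therefore
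\begin{align*}
\kappa&\ge\lambda\tr(BK)-\beta\tr(DK)\\
&=-\lambda\tr A+\beta\tr C+\frac{n\beta^2}{2\lambda}-n\lambda\varepsilon,
\end{align*}
and equality in \eqref{k0} follows.

``Necessity'': Suppose that $\kappa<\infty$. Then \eqref{chan} has no solution.

\emph{Case 1}: $D=0$. For every $v$, the inequality $\ell'Bv\ge0$ implies $\ell'\hat Bv\le0$. By Farkas' lemma, $\hat Bv=-\lambda(v)Bv$ with $\lambda(v)\ge0$. Thus $Bv\mapsto\hat Bv$ is a well-defined linear map on the range of $B$, and every nonzero vector of that range is an eigenvector. Hence $\hat B=-\lambda B$ with $\lambda\ge0$. Assumption \ref{a2} gives $\lambda>0$.

\emph{Case 2}: $D\ne0$, so that $\rank D\ge2$ or $n=1$. We use the following elementary fact.

(F) \emph{If the rows $\ell'M$ and $\ell'D$ are linearly dependent for all $\ell$ in a nonempty open set, then $M$ is a multiple of $D$.}

This is clear for $n=1$, so let $\rank D\ge2$. The $2\times2$ minors of the two rows are polynomials in $\ell$, so they vanish for all $\ell$. Hence $\ell'M=\mu(\ell)\ell'D$ whenever $\ell'D\ne0$. If $\ell_1'D$ and $\ell_2'D$ are independent, evaluation at $\ell_1+\ell_2$ gives $\mu(\ell_1)=\mu(\ell_2)$. If they are nonzero and dependent, compare both with a row $\ell_3'D$ independent of them. Thus $\mu$ is constant on a dense set, which proves (F).

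For every $\ell$ with $\ell'D\ne0$ there is a $K_0$ with $\ell'(C+DK_0)=0$. Since \eqref{chan} has no solution, $\ell'Dv=0$ and $\ell'Bv\ge0$ together imply $\ell'\hat Bv\le0$. Farkas' lemma gives
\begin{equation}\label{local}
\ell'\hat B=-\lambda(\ell)\ell'B+\beta(\ell)\ell'D,\qquad\lambda(\ell)\ge0 .
\end{equation}
If $B=\mu D$, then \eqref{local} and (F) give $\hat B=\beta_0D$ for some $\beta_0$. Thus $\hat B=-B+(\beta_0+\mu)D$, which is \eqref{rel}.

Otherwise, by (F), there is an open ball $\mathcal O$ on which $\ell'B$ and $\ell'D$ are independent. On $\mathcal O$ the coefficients in \eqref{local} are unique. We will show that $\lambda(\cdot)$ is a positive constant there. The method is to compress the deviation towards a hyperplane, move the hyperplane, and undo the compression.

Let $\ell_t$, $0\le t\le3$, be a $C^1$ path in $\mathcal O$. Choose continuous $p_t,q_t\in\R^m$ with
\[
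\begin{bmatrix}\ell_t'B\\ \ell_t'D\end{bmatrix}\begin{bmatrix}p_t&q_t\end{bmatrix}=I ,
\]
for instance by the Moore--Penrose inverse. For bounded measurable scalar functions $a_t,b_t$, define
\begin{equation}\label{move}
\begin{aligned}
K_t&=K_t^\circ+(a_tp_t+b_tq_t)\ell_t',\\
K_t^\circ&=-p_t(\dot\ell_t'+\ell_t'A)-q_t\ell_t'C .
\end{aligned}
\end{equation}
Then $\dot\ell_t'+\ell_t'A_K=a_t\ell_t'$ and $\ell_t'C_K=b_t\ell_t'$. Hence, for $\xi_t=\Phi_t\xi_0$, the scalar $y_t=\ell_t'\xi_t$ satisfies the closed equation
\[
dy_t=a_ty_tdt+b_ty_tdW_t .
\]
Suppose that
\begin{equation}\label{nogrow}
\int_0^t(2a_s+b_s^2)ds\le0,\qquad 0\le t\le3 .
\end{equation}
Then $Ey_t^2\le y_0^2$. The process $\xi_t$ solves the linear equation with the fixed gain $K^\circ$ and the additional input $(a_tp_t+b_tq_t)y_t$. Gronwall's inequality therefore gives
\begin{equation}\label{poly}
g(K)\le c\big(1+\sup_ta_t^2+\sup_tb_t^2\big),
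\end{equation}
with $c$ independent of $a$ and $b$. On the other hand, \eqref{local} gives
\begin{equation}\label{hmove}
h(K)=h(K^\circ)+\int_0^3\big[a_t\lambda(\ell_t)-b_t\beta(\ell_t)\big]dt .
\end{equation}

Assume that $\lambda(\ell^-)<\lambda(\ell^+)$ for two points of $\mathcal O$. Take a path equal to $\ell^-$ on $[0,1]$ and to $\ell^+$ on $[2,3]$. Let $b_t=0$, and let $a_t$ equal $-k$, $0$, $k$ on the three successive unit intervals. Then \eqref{nogrow} holds. By \eqref{poly} and \eqref{hmove},
\[
g(K)=O(k^2),\quad h(K)=h(K^\circ)+k[\lambda(\ell^+)-\lambda(\ell^-)] .
\]
These segments satisfy \eqref{burst}, which contradicts $\kappa<\infty$. Hence $\lambda(\cdot)$ equals a constant $\lambda\ge0$ on $\mathcal O$. Applying (F) to $\hat B+\lambda B$ gives $\hat B=-\lambda B+\beta D$ with a constant $\beta$.

Finally, assume that $\lambda=0$. Then $\beta\ne0$ by Assumption \ref{a2}. Take a constant path, $b_t=-k\beta$ and $a_t=-b_t^2/2$. Again \eqref{nogrow} holds, with $g(K)=O(k^4)$ and $h(K)=h(K^\circ)+3k\beta^2$. By \eqref{burst} this is a contradiction. Therefore $\lambda>0$ and \eqref{rel} holds.

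If \eqref{rel} fails, we conclude that $\kappa=+\infty$, and Theorem \ref{t1} gives mean-free stabilizability.
\end{proof}

\section*{Appendix F: Proof of Theorem \ref{t3}}
\begin{proof}
1) The pairs outside $\mathcal E$ fall into three families.

If $n,m\ge2$, require that $\rank D\ge2$ and that $B,\hat B,D$ be linearly independent matrices. If $n=1$ and $m\ge3$, require only this independence. In both cases \eqref{rel} fails and Theorem \ref{t2} applies.

If $m=1$ and $n\ge4$, require that the vectors $B,\hat B,D,CD$ be linearly independent. Choose $\ell$ orthogonal to $B,D,CD$ with $\ell'\hat B=1$. Then \eqref{chan} holds with $v=1$ and $K_0=0$, so Lemma \ref{l3} and Theorem \ref{t1} apply.

In each family the requirements can be met and imply Assumption \ref{a2}. Each requirement says that a sum of squares of minors is nonzero. The product of these sums is the desired polynomial.

2) For $(n,m)\in\mathcal E$ we have $nm\le3$, and every $D$ has rank at most one. Choose $B\ne0$, $C$ and $D$ so that the first $nm$ matrices in the list $D,B,CD$ form a basis of $\R^{n\times m}$. Put $\hat B=-B$ and $A=-aI$ with $2a>\|C\|^2$. Choose $\hat A$ with $(\hat A,\hat B)$ controllable. After adding a multiple of $I$ to $\hat A$, we may assume that $\tr\hat A>na$.

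Every nearby system satisfies Assumptions \ref{a1} and \ref{a2}, with $K_s=0$, and has $\tau=\tr\hat A$. For such a system, $\hat B+B$ has small coordinates in the corresponding basis. Thus \eqref{rel3} holds with $(\lambda,\beta,\gamma)$ close to $(1,0,0)$, and the right side of \eqref{bound} is close to $na$. Hence $\kappa<\tau$ on a neighborhood of the chosen system, and Theorem \ref{t1} finishes the proof.
\end{proof}

\section*{Appendix G: Proof of Theorem \ref{t4}}
\begin{proof}
1) Add to \eqref{sys} the scalar equation $dz_t=w_tdt$, with a new input $w_t$. The result is a system of the form \eqref{sys} with $n+1$ states and $m+1$ inputs, and it satisfies Assumptions \ref{a1} and \ref{a2}. Condition \eqref{chan} holds for it with $\ell=e_{n+1}$, $v=e_{m+1}$ and $K_0=0$. By Lemma \ref{l3} and Theorem \ref{t1}, it has an exponentially stabilizing periodic gain. This gain is a controller \eqref{dyn} of order one.

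2) Let $S$ be the skew-symmetric tridiagonal $n\times n$ matrix with all superdiagonal entries equal to one. Define a reference system by
\begin{gather*}
A^0=S-\tfrac12I,\quad C^0=I-2e_1e_1',\quad D^0=[e_1,\dots,e_m],\\
B^0=-C^0D^0,\quad \hat A^0=\diag(2,-1,\dots,-1),\quad\hat B^0=D^0,
\end{gather*}
and $\bar C^0=0$, $\bar D^0=0$. For all $x$ and $u$,
\begin{equation}\label{lossless}
2x'(A^0x+B^0u)+|C^0x+D^0u|^2=|u|^2 .
\end{equation}
Replacing $A^0$ by $A^0-\varepsilon I$, with $\hat A^0$ fixed, gives a system that satisfies Assumptions \ref{a1} and \ref{a2} for every $\varepsilon>0$. These assumptions are open conditions. It is therefore enough to show that no system close to the reference system has a time-invariant stabilizing controller.

Firstly, we derive two properties of any such controller. Put
\[
\mathcal A=\begin{bmatrix}A+BK&BH\\G&F\end{bmatrix},\ \
J=\begin{bmatrix}I\\0\end{bmatrix},\ \
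\mathcal K=\begin{bmatrix}K&H\end{bmatrix},
\]
and let $\mathcal C=CJ'+D\mathcal K$ and $\hat{\mathcal A}=\mathcal A+J(\bar AJ'+\bar B\mathcal K)$. As in Appendix A, $\hat{\mathcal A}$ is Hurwitz and the equation $d\xi=\mathcal A\xi\,dt+J\mathcal C\xi\,dW$ is exponentially stable in mean square. In particular $\mathcal A$ is Hurwitz. The exponentially decaying functions
\[
Y_t=J'e^{\mathcal At}J,\qquad U_t=\mathcal Ke^{\mathcal At}J
\]
satisfy $\dot Y=AY+BU$ and $Y_0=I$. Since $\det(I-M)>0$ for every real Hurwitz matrix $M$, Sylvester's determinant identity gives
\begin{equation}\label{sign}
\det\Big[I-\int_0^\infty\! e^{-t}(\bar AY_t+\bar BU_t)dt\Big]
=\frac{\det(I-\hat{\mathcal A})}{\det(I-\mathcal A)}>0 .
\end{equation}
Next, start $\xi$ with $E(\xi_0\xi_0')=JJ'$. Put $\Xi=\int_0^\infty E(\xi_t\xi_t')dt$ and $X=I+\mathcal C\Xi\mathcal C'>0$. Then $\mathcal A\Xi+\Xi\mathcal A'+JXJ'=0$, so that $\Xi=\int_0^\infty e^{\mathcal At}JXJ'e^{\mathcal A't}dt$. Since $\mathcal C\Xi\mathcal C'\le X$,
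\begin{equation}\label{loop}
\int_0^\infty(CY_t+DU_t)X(CY_t+DU_t)'dt\le X .
\end{equation}
This inequality is homogeneous in $X$, and we normalize $\tr X=1$.

Secondly, suppose that a sequence of systems, indexed by $j$, converges to the reference system, and that each has a time-invariant stabilizing controller. The orders may depend on $j$. After passing to a subsequence, $X^j\to X^0\ge0$ with $\tr X^0=1$. Put $y^j=Y^j(X^j)^{1/2}$ and $v^j=U^j(X^j)^{1/2}$. By \eqref{lossless}, applied to each column, there are $\varepsilon_j\to0$ such that
\[
\frac d{dt}|y^j|^2+|C^jy^j+D^jv^j|^2\ge|v^j|^2-\varepsilon_j(|y^j|^2+|v^j|^2).
\]
We have $|y^j_0|^2=1$, and the trace of \eqref{loop} is at most one. Hence the integral of the left side over $[0,\infty)$ is nonpositive. With $\|\cdot\|_2$ the norm of $L^2(0,\infty)$, this gives
\[
\|v^j\|_2^2\le\varepsilon_j\big(\|y^j\|_2^2+\|v^j\|_2^2\big).
\]
For large $j$ we have $\|e^{A^jt}\|\le e^{-t/4}$. The equation $\dot y^j=A^jy^j+B^jv^j$ then gives $\|y^j\|_2\le c(1+\|v^j\|_2)$. It follows that
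\begin{equation}\label{conv}
v^j\to0,\qquad y^j\to e^{A^0t}(X^0)^{1/2}\quad\text{in }L^2(0,\infty).
\end{equation}

Thirdly, we show that $X^0>0$. Passing to the limit in \eqref{loop} gives
\[
\int_0^\infty C^0e^{A^0t}X^0e^{(A^0)'t}C^0dt\le X^0 .
\]
Thus $\ker X^0$ is invariant under $e^{(A^0)'t}C^0$ for every $t\ge0$. Taking $t=0$ shows that $C^0$ maps it onto itself, and differentiation then shows that it is invariant under $S$. Since $C^0$ is symmetric and $S$ is skew-symmetric, the range of $X^0$ is also invariant under both. A subspace invariant under the reflection $C^0$ either contains $e_1$ or is orthogonal to it. Hence the kernel or the range of $X^0$ contains $e_1$. As $e_1$ is a cyclic vector of $S$, that subspace is $\R^n$. Since $\tr X^0=1$, it is the range, so $X^0>0$.

Finally, \eqref{conv} now gives $U^j\to0$ and $Y^j\to e^{A^0t}$ in $L^2(0,\infty)$. With $\bar A^0=\hat A^0-A^0$, the left side of \eqref{sign} converges to
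\[
\det\big[I-\bar A^0(I-A^0)^{-1}\big]=\frac{\det(I-\hat A^0)}{\det(I-A^0)}<0 .
\]
This contradicts \eqref{sign} and proves part 2).
\end{proof}

\end{document}
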